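# Near-Optimal Full Coverage of a Rectangle by Heterogeneous UAVs from Few Stations with a Small Power Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of unmanned aerial vehicles (UAVs) with different speeds, altitudes and coverage radii must cover a rectangle as quickly as possible. We give an approximation scheme for this problem that needs only an arbitrarily small power margin. If the UAVs start from $k$ stations, it finds a deployment that covers every point once all radii are multiplied by $1+\epsilon$. The maximum delay, or alternatively the total delay, is at most $1+\epsilon$ times the optimum for the original radii. The running time is $F(k,\epsilon)$ times a fixed polynomial, with no assumption on speeds, altitudes, radii or aspect ratio. Unless P = NP, neither the margin nor the restriction on $k$ can be dropped.

The main tool is an isoperimetric inequality for the gradient of the uncovered area. Suppose disks of arbitrary radii leave area $\pi t^2$ of a convex polygon uncovered. We show that a local gradient rule moves each disk by at most $t$ and covers all points farther than $t$ from the boundary, up to any prescribed tolerance. This bound on the movement is best possible.

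## I. Introduction

UAVs carrying base stations can restore wireless service to an area within their flight time. Zhang and Duan [1] asked how to minimize this time when the UAVs differ in speed, altitude and coverage radius. They considered the maximum delay (min-max) and the total delay (min-sum), and proved both problems NP-hard on a line segment. Their algorithms assume a common starting point or require the UAVs to keep their initial order. In the plane they assign UAVs of equal radius to the squares of a grid. For unequal radii they replace every radius by the smallest one and evaluate the result by simulation.

This leaves open the problem that motivates their work, namely full coverage of a planar area by a heterogeneous fleet. The difficulty lies in the word *full*. Geometric approximation schemes usually discard a small fraction of a solution, and here each discarded disk opens a hole. Enlarging the radii does not close such holes, because a hole of small area can be much wider than the disks around it. Spare UAVs need not help either, because the holes can be numerous and scattered. We show that the holes can be closed by moving the whole fleet slightly, and we use this to obtain an approximation scheme.

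*The contributions are as follows.*

- *Limits of approximation (Section III).* With exact radii, no constant-factor approximation exists even for one station, unless P = NP. With an unbounded number of stations, the same holds even if all radii may be multiplied by any constant.
- *Closing coverage holes (Section IV).* We prove the gradient inequality and the sharp movement bound above. The bound does not depend on the number of disks, their radii, or the number and shape of the holes.
- *Deployment from arbitrary locations (Section V).* With radii multiplied by $1+\epsilon$, we obtain full coverage at near-optimal cost, apart from an additive error in each flight of $\epsilon$ times the length of the rectangle.
- *Deployment from $k$ stations (Section VI).* We remove the additive error. The result, Theorem 4, is the scheme stated in the abstract. It competes with all deployments, with no grid or order constraint.

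To our knowledge, this is the first approximation scheme, even with enlarged radii, for the delay of fully covering a planar area with a heterogeneous fleet.

## II. Related Work

On a line with equal speeds, min-max movement is polynomial for arbitrary radii [2], while min-sum movement is NP-hard [3] and hard to approximate [4]. In the plane, approximation schemes are known for covering finitely many points with identical sensors sent from a constant number of stations [5].

Even without movement, covering a rectangle by given disks is difficult. Fekete et al. [6] determined how much total disk area always suffices. For disk *packing* there are approximation schemes based on separated size classes and configurations [7], [8]. Section V uses these ideas together with shifting [9].

Moving sensors toward uncovered ground is the idea behind virtual forces [10] and gradient-based coverage control [11]. See [12] for hole healing with unequal radii. Algorithm 1 is a rule of this kind, and our contribution is its global guarantee. Lemma 1 adapts the mass transport proof of the Sobolev inequality, which goes back to Gromov; see [15]. The additional step uses monotonicity of the transport map to control cancellation around each disk.

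The existence of such repairs is closely related to Laczkovich's problem of mapping a set of positive measure onto a cube by a Lipschitz map. That problem was solved in the plane by Preiss (see also Matoušek [16]) and in all dimensions by Gáspár [17]. We do not use these results. What we need is a polynomial-time procedure acting on the disks themselves.

Our hardness result for many stations adapts the reduction from firefighting to non-uniform $k$-center [18], [19].

## III. System Model and Problem Formulation

The target is $A=[0,\beta]\times[0,d]$ with $0<d\le\beta$. There are $n$ UAVs, and all input numbers are rational.

| Notation | Meaning |
|---|---|
| $x_i\in\mathbb R^2$ | initial location of UAV $i$ |
| $k$ | number of distinct initial locations (stations) |
| $v_i>0,\ h_i\ge0,\ r_i>0$ | speed, altitude and coverage radius |
| $y_i\in A$ | point above which UAV $i$ hovers |
| $B(y,r)$ | closed disk with center $y$ and radius $r$ |
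| $\lvert E\rvert$ | length or area of a set $E$ |

A *deployment* selects some UAVs and gives each a position $y_i\in A$. The others stay on the ground at no cost. As in [1], a selected UAV has delay

$$T_i(y_i)=\frac{\sqrt{|y_i-x_i|^2+h_i^2}}{v_i}.$$

The *cost* is either the maximum or the sum of these delays. Every result below holds for each of the two choices.

A deployment is a *$\gamma$-cover* if its disks $B(y_i,\gamma r_i)$ cover $A$. We use the whole disks, whereas [1] uses inscribed rectangles. Let OPT be the least cost of a 1-cover, with $\mathrm{OPT}=\infty$ if there is none. In the interference-free channel model of [1], $r_i^2+h_i^2$ is proportional to the transmit power. A $(1+\epsilon)$-cover therefore serves every user once the powers are multiplied by $(1+\epsilon)^2$.

**Theorem 1.** *Fix $\alpha,\gamma\ge1$. Given an instance and a number $C$, it is NP-hard to distinguish $\mathrm{OPT}\le C$*

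*(a) from $\mathrm{OPT}>\alpha C$, even when $k=1$;*

*(b) from the case that no $\gamma$-cover has cost at most $\alpha C$, when $k$ is unrestricted.*

*Proof.* See Appendix A. The instances use thin rectangles, zero altitudes and widely different speeds. ∎

Below, constants in $O(\cdot)$ are absolute. In proofs we assume that $\epsilon$ is rational and smaller than a suitable absolute constant. We write poly for a fixed polynomial in the input length.

## IV. Closing Coverage Holes

### A. An isoperimetric inequality for the coverage gradient

Consider disks $B(y_i,r_i)$ and a convex polygon $Q$ of diameter at most $D$. Let $N$ be the number of disks plus the number of sides. Let $\lambda_j(x)$ be the signed distance from the line of side $j$, positive inside $Q$.

We first smooth the uncovered area. Put $\theta(z)=10z^3-15z^4+6z^5$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right. This function is nondecreasing and $C^2$. For a width $\omega>0$ and an offset $s\ge0$, define one factor for each disk $i$ and each side $j$:

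$$\chi_i(x)=\theta\Big(\frac{|x-y_i|-r_i}{\omega}-1\Big),\qquad \chi_j(x)=\theta\Big(\frac{\lambda_j(x)-s}{\omega}\Big).$$

Let $u$ be the product of all $N$ factors, and let $u_m$ be the product with factor $m$ omitted. The smoothed uncovered area is $U=\int u$. Its negative derivatives are

$$g_i=-\nabla_{y_i}U=\int u_i\nabla\chi_i,\qquad g_0=-\frac{\partial U}{\partial s}=\sum_{\text{sides }j}\int u_j|\nabla\chi_j|.$$

The vector $g_i$ is the net pull of the holes on disk $i$. Pulls from opposite sides can cancel. The next lemma shows that what survives still satisfies the sharp isoperimetric bound.

**Lemma 1.** $\displaystyle g_0+\sum_i|g_i|\ \ge\ 2\sqrt{\pi}\,\Big(\int u^2\Big)^{1/2}.$

*Proof.* Write $\int u^2=\pi R^2$ and assume $R>0$. By Brenier's theorem [13], there is a convex function $w$ whose gradient maps the measure $u^2dx$ to Lebesgue measure on $B(0,R)$. By McCann [14], its Alexandrov Hessian satisfies $\det D^2w=u^2$ almost everywhere on $\{u>0\}$.

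Replace $w$ by the supremum of its supporting affine functions with slope in $B(0,R)$. This leaves $w$ unchanged on the open set $\{u>0\}$ and makes it convex and $R$-Lipschitz on the whole plane.

The arithmetic-geometric mean inequality gives $\operatorname{tr}D^2w\ge2u$ almost everywhere on $\{u>0\}$. The distributional Laplacian of a convex function is a nonnegative measure whose absolutely continuous part is $\operatorname{tr}D^2w$. Since $u$ is nonnegative, $C^2$ and compactly supported,

$$2\pi R^2=2\int u^2\le-\int\nabla u\cdot\nabla w=-\sum_m\int u_m\nabla\chi_m\cdot\nabla w. \tag{1}$$

The sides contribute at most $Rg_0$ to the right side.

For disk $i$, choose a subgradient $p_i$ of $w$ at $y_i$, so that $|p_i|\le R$. Convexity gives $(\nabla w(x)-p_i)\cdot(x-y_i)\ge0$. Since $\nabla\chi_i(x)$ is a nonnegative multiple of $x-y_i$,

$$-\int u_i\nabla\chi_i\cdot\nabla w\le-p_i\cdot g_i\le R|g_i|.$$

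Substitute these bounds into (1) and divide by $R$. ∎

### B. The repair algorithm

Given a distance $t$ and a tolerance $\delta$, set

$$b=\frac\delta2,\qquad a=\frac{b^2}{D},\qquad \omega=\frac{a^2}{4ND},\qquad \tau_0=\frac{a\omega^2}{C_0N^2D^2},$$

where $C_0\ge1$ is an absolute constant fixed in Appendix B.

> **Algorithm 1: Gradient repair**
>
> 1. Set $s=0$, $m=\lceil t/\tau_0\rceil$ and $\tau=t/m$.
> 2. Repeat $m$ times:
>    - For each disk, find $e_i$ with $|e_i|\le1$ and $e_i\cdot g_i\ge|g_i|-a/N$.
>    - Simultaneously set $y_i\leftarrow y_i+\tau e_i$ for all $i$, and $s\leftarrow s+\tau$.

The rule is local, since $g_i$ depends only on the disks and offset sides that reach a thin ring around disk $i$.

**Theorem 2.** *Let $0<t,\delta\le D$. Algorithm 1 moves each center by at most $t$ and runs in time polynomial in the input length and $D/\delta$. If the disks initially leave area at most $\pi t^2$ of $Q$ uncovered, then the final disks $B(y_i,r_i+\delta)$ cover every point of $Q$ at distance at least $t+\delta$ from its boundary.*

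*Proof.* See Appendix B. ∎

The movement bound is best possible. Take a large square with center $c$, and small disks that avoid $B(c,t)$ but cover the square outside a slightly larger concentric disk. The uncovered area is arbitrarily close to $\pi t^2$, and some disk must move at least $t$ to reach $c$.

### C. Rectangles of arbitrary aspect ratio

Theorem 2 gives up a border, which could contain all of a thin rectangle. We therefore apply it to nearly square blocks and then remove the borders by stretching.

For finite unions of closed intervals $X\subseteq[0,\beta]$ and $Y\subseteq[0,d]$, define

$$f_X(z)=\beta\,\frac{|X\cap(-\infty,z]|}{|X|},\qquad f_Y(z)=d\,\frac{|Y\cap(-\infty,z]|}{|Y|}.$$

Let $\phi(z_1,z_2)=(f_X(z_1),f_Y(z_2))$, which maps the plane into $A$.

**Lemma 2.** *Suppose $|X|\ge(1-\epsilon)\beta$ and $|Y|\ge(1-\epsilon)d$, where $\epsilon<1$. Then $\phi$ is $(1-\epsilon)^{-1}$-Lipschitz. If disks $B(y_i,\rho_i)$ cover $X\times Y$, then the disks $B(\phi(y_i),\rho_i/(1-\epsilon))$ cover $A$. Moreover, $|f_X(z)-z|\le\beta-|X|$ on $[0,\beta]$, and likewise for $f_Y$.*

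*Proof.* The function $f_X$ is continuous, with slope $\beta/|X|$ on $X$ and slope zero elsewhere. The same holds for $f_Y$ with $d/|Y|$. This gives the Lipschitz bound and $\phi(X\times Y)=A$, and hence the covering claim. Finally, $f_X(z)\ge|X\cap[0,z]|\ge z-(\beta-|X|)$. Reflecting $[0,\beta]$ gives the matching upper bound. ∎

**Proposition 1.** *Suppose at most $n$ disks $B(y_i,\rho_i)$ with centers in $A$ leave area at most $\epsilon^5|A|$ of $A$ uncovered. In time polynomial in the input length and $1/\epsilon$, we can move each center by $O(\epsilon)\beta$ to a point of $A$ so that the disks of radii $(1+O(\epsilon))\rho_i$ cover $A$.*

*Proof.* Ignore the disks with $\rho_i<\epsilon^5\beta/n$. Each covers area at most $2\rho_id$ of $A$, so the uncovered area is now at most $3\epsilon^5|A|$.

First suppose $d\le\epsilon^6\beta/n$, so that $d\le\epsilon\rho_i$. Let $X$ be the part of $[0,\beta]$ covered by the projections of the disks. Then $|X|\ge(1-3\epsilon^5)\beta$, and the disks of radii $(1+\epsilon)\rho_i$ cover $X\times[0,d]$. Apply Lemma 2.

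Otherwise cut $A$ into $\lfloor\beta/d\rfloor\le n/\epsilon^6$ congruent blocks of height $d$ and width between $d$ and $2d$. The *core* of a block is the block without a border of width $\epsilon d$. Call a disk *small* if $\rho_i<\epsilon d$. A small disk meets at most one core.

Run Algorithm 1 separately on each core, using copies of the disks that meet it, with

$$D=3d,\qquad t=\epsilon^2d,\qquad \delta=\epsilon^6d/n.$$

Call the block *successful* if the resulting disks, enlarged by $\delta$, cover the block without a border of width $3\epsilon d$. This can be tested in polynomial time at the vertices of the power diagram clipped to that rectangle.

By Theorem 2, an unsuccessful block initially has uncovered area greater than $\pi\epsilon^4d^2$. There are thus fewer than $\epsilon\beta/d$ such blocks, and their total width is at most $2\epsilon\beta$.

Give each small disk its new position and enlarge it by $\delta\le\epsilon\rho_i$. Leave every other disk in place and enlarge it by $t+\delta\le2\epsilon\rho_i$, so that it contains all of its moved and enlarged copies. The disks now cover $X\times Y$. Here $Y=[3\epsilon d,(1-3\epsilon)d]$, and $X$ consists of the horizontal ranges of the successful blocks, shortened by $3\epsilon d$ at both ends. Since $|X|\ge(1-8\epsilon)\beta$, Lemma 2 completes the proof. ∎

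## V. Deployment from Arbitrary Locations

For $\sigma\ge0$ and $y\in A$, define the discounted flight length and delay

$$\ell_i^\sigma(y)=\max\{|y-x_i|-\sigma,\ \operatorname{dist}(x_i,A)\},\qquad T_i^\sigma(y)=\frac{\sqrt{\ell_i^\sigma(y)^2+h_i^2}}{v_i}.$$

The *$\sigma$-cost* of a deployment is its cost computed with $T_i^\sigma$. We have $T_i^0=T_i$ and

$$T_i^{\sigma+s}(y')\le T_i^\sigma(y)\quad\text{whenever }|y'-y|\le s. \tag{2}$$

We first find a deployment of small $\sigma$-cost that covers almost all of $A$, and then apply Proposition 1. We may cap all radii at $2\beta$, since this exceeds the diameter of $A$.

### A. Tiles and plans

Fix $\eta=2^{-e}\le1/16$ with $e$ an integer, and put $K=3e/\eta$.

The grid of *generation* $g\ge0$ cuts $A$ into $2^g$ equal columns. Its number of equal rows is the least power of two for which the cells are no higher than they are wide. These grids are nested. If there is more than one row, the height of a cell exceeds half its width.

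Choose an *offset* $g_1\in\{e,\dots,e+K-1\}$. The only *tile* of level 0 is $A$. The tiles of level $j\ge1$ are the cells of generation $g_1+(j-1)K$. Let $W_j$ and $V_j$ be the width and area of a level-$j$ tile. The *children* of a tile are the tiles of the next level inside it. Level-1 tiles are called *zones*, and $W_1\le\eta\beta$.

Let $L$ be the first level with $W_L<\eta^2\beta/n$. The number of level-$L$ tiles is at most $n^2$ times a function of $\eta$.

A *slot* of a level-$j$ tile is a disk centered at the center of a child, whose radius is a positive multiple of $W_{j+1}$ and at most $3W_j$. UAV $i$ may *fill* a slot of radius $R$ if $R\le(1+4\eta)r_i$. A *pattern* is a set of slots of one tile. We identify patterns of tiles of the same level by translation, and write $\mathcal P_j$ for the set of level-$j$ patterns. Its size is at most some $\Pi=\Pi(\eta)$.

A *plan* is built from the top down. The tile $A$ is *open*. Each open tile of level below $L$ receives a pattern, possibly empty. A child of that tile is open if no slot of the pattern contains it. Thus every point of $A$ lies in a slot or in an open level-$L$ tile. The total area of the open level-$L$ tiles is the *residue* of the plan.

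For each UAV $i$ and zone $z$ with center $\hat z$, compute a rational number $c_{iz}$ satisfying

$$T_i^{3\eta\beta}(\hat z)/(1+\eta)\le c_{iz}\le T_i^{3\eta\beta}(\hat z).$$

This is the *price* for UAV $i$ to fill a slot centered in $z$. The price of an assignment of distinct UAVs to all slots is the maximum or the sum of these prices, according to the objective.

**Lemma 3.** *If $\mathrm{OPT}<\infty$, then for some offset there is a plan of residue at most $8\eta|A|$ whose slots can be filled at price at most OPT.*

*Proof.* See Appendix C. ∎

### B. Computing a plan

**Proposition 2.** *If $\mathrm{OPT}<\infty$, then in time $F(\eta)\cdot\mathrm{poly}$, for a computable function $F$, we can find a deployment of $4\eta\beta$-cost at most $(1+\eta)\mathrm{OPT}$ whose disks $B(y_i,(1+4\eta)r_i)$ leave area at most $9\eta|A|$ uncovered.*

*Proof.* Enumerate the offset and the pattern of $A$. Open tiles of the same level in the same zone are interchangeable, so it suffices to count how many receive each pattern. We use the following constants:

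- $o(P)$ is the number of children left open by pattern $P$.
- $s(P,R)$ is the number of slots of radius $R$ in $P$.
- $s_z(R)$ is the number of slots of radius $R$ centered in $z$ in the pattern of $A$.
- $O_{z,1}$ is 1 if zone $z$ is open and 0 otherwise.

For $1\le j<L$ and $P\in\mathcal P_j$, a variable $m_{zP}\ge0$ counts the tiles of $z$ that receive $P$. Put $O_{z,j+1}=\sum_{P\in\mathcal P_j}o(P)m_{zP}$. A variable $q_{izR}\ge0$, present when $R\le(1+4\eta)r_i$, assigns UAV $i$ to a slot of radius $R$ in $z$. The constraints are

$$
\begin{aligned}
\sum_{P\in\mathcal P_j}m_{zP}&=O_{z,j} &&\text{for all } z \text{ and } 1\le j<L,\\
\sum_zO_{z,L}V_L&\le8\eta|A|,\\
\sum_iq_{izR}&=s_z(R)+\sum_Ps(P,R)m_{zP} &&\text{for all } z,R,\\
\sum_{z,R}q_{izR}&\le1 &&\text{for all } i.
\end{aligned}\tag{3}
$$

We require $m_{zP}$ to be an integer at all levels below $J=\lceil\log_2(4\Pi/\eta)\rceil$. The number and ranges of these variables are bounded in terms of $\eta$. We enumerate their values and solve the remaining linear program.

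For min-sum, we minimize $\sum c_{iz}q_{izR}$. For min-max, we find the least threshold among the $c_{iz}$ for which (3) is feasible without variables of higher price. By Lemma 3, the best value found is at most OPT.

Now build a plan level by level. In zone $z$, give pattern $P$ to $\lfloor m_{zP}\rfloor$ open tiles, and give the empty pattern to the remaining ones. Let $\Delta_j$ be the actual open area of $z$ at level $j$ minus $O_{z,j}V_j$. Then $\Delta_1=0$ and

$$\Delta_{j+1}-\Delta_j=\sum_{P\in\mathcal P_j}\big(V_j-o(P)V_{j+1}\big)\big(m_{zP}-\lfloor m_{zP}\rfloor\big).$$

This difference is nonnegative, so by induction there are always enough open tiles. It is zero for $j<J$ and at most $\Pi V_j$ otherwise. Since $V_{j+1}\le V_j/2$, we get $\Delta_L\le2\Pi V_J\le\eta V_1$. Summing over the zones, the residue is at most $9\eta|A|$.

The slot counts are now integers no larger than those in (3). Scaling down $q$ gives a fractional assignment of UAVs to these slots. By integrality of bipartite matching, we can find an integral assignment of no higher price.

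Place each assigned UAV at the center of its slot. A point of zone $z$ is within $\eta\beta$ of $\hat z$, so (2) gives $T_i^{4\eta\beta}(y_i)\le(1+\eta)c_{iz}$. ∎

**Theorem 3.** *For arbitrary initial locations, if $\mathrm{OPT}<\infty$, a $(1+\epsilon)$-cover of $\epsilon\beta$-cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in time $F(\epsilon)\cdot\mathrm{poly}$, for a computable function $F$.*

*Proof.* Apply Proposition 2 with $9\eta\le\epsilon^5$, and then Proposition 1 with $\rho_i=(1+4\eta)r_i$. The result is a $(1+O(\epsilon))$-cover. By (2), its $O(\epsilon)\beta$-cost is at most $(1+\eta)\mathrm{OPT}$. Divide $\epsilon$ by a suitable constant. ∎

If $\mathrm{OPT}=\infty$, the same algorithm either finds (3) infeasible or still returns a $(1+\epsilon)$-cover. This has a consequence for the static problem of [6].

**Corollary 1.** *Given a rectangle and disks of arbitrary radii, the least common scaling factor with which the disks can cover the rectangle can be approximated within $1+\epsilon$ in time $F(\epsilon)\cdot\mathrm{poly}$.*

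*Proof.* Projecting centers onto $A$ preserves a cover. The optimal factor lies between $\beta/(2nr_{\max})$ and $2\beta/r_{\max}$. Try factors spaced by $1+\epsilon$ across this range, apply Theorem 3 to each with arbitrary flight data, and keep the best cover found. The ratio is at most $(1+\epsilon)^2$. Rescale $\epsilon$. ∎

## VI. Deployment from $k$ Stations

The discount in Theorem 3 matters only for UAVs that hover near their own station. A second use of Lemma 2 makes the small ones among them unnecessary. The large ones can absorb the error in their radius.

Let $\bar x_i$ be the point of $A$ nearest to $x_i$. Mark $0$, $\beta$ and the first coordinates of all $\bar x_i$. These *marks* divide $[0,\beta]$ into at most $k+1$ *gaps*. Put

$$\nu=\frac{\epsilon^3}{k+1},\qquad \sigma=\epsilon^3\nu^{k+2}\beta.$$

One of the $k+2$ ranges $(\nu^{j+1}\beta,\nu^j\beta]$, $1\le j\le k+2$, contains no gap length. Let $\lambda=\nu^j\beta$ for such a $j$, so that $\sigma\le\epsilon^3\lambda$. Call a gap *long* if its length exceeds $\lambda$. The other gaps have total length at most $(k+1)\nu\lambda=\epsilon^3\lambda$.

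Remove an $\epsilon$ fraction of each long gap at each of its ends, and let $X$ be the union of the remaining closed intervals. Let $\phi$ be the map of Lemma 2 for this $X$ and $Y=[0,d]$.

> **Algorithm 2: Deployment from $k$ stations**
>
> 1. Apply Theorem 3 with accuracy $\sigma/\beta$, obtaining positions $y_i$. Put $\rho_i=(1+\epsilon)r_i$.
> 2. Leave on the ground every UAV whose disk $B(y_i,\rho_i)$ misses $X\times[0,d]$.
> 3. Send each remaining UAV to $\phi(y_i)$ if $|y_i-x_i|\ge\epsilon^2\lambda$, and to $\bar x_i$ otherwise.

**Theorem 4.** *Consider either objective, any $\epsilon\in(0,1)$, and an instance with $k$ stations and $\mathrm{OPT}<\infty$. A $(1+\epsilon)$-cover of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time $F(k,\epsilon)\cdot\mathrm{poly}$, where $F$ is a computable function of $k$ and $\epsilon$ alone.*

*Proof.* After Step 1, the disks $B(y_i,\rho_i)$ cover $A$ and the $\sigma$-cost is at most $(1+\epsilon)\mathrm{OPT}$. The accuracy $\sigma/\beta$ depends only on $k$ and $\epsilon$, which gives the running time.

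We have $|X|\ge(1-3\epsilon)\beta$, so $\phi$ is $\Lambda$-Lipschitz with $\Lambda=(1-3\epsilon)^{-1}$. The disks kept in Step 2 cover $X\times[0,d]$. By Lemma 2, the corresponding disks $B(\phi(y_i),\Lambda\rho_i)$ cover $A$.

Let $X'$ be the union of the whole long gaps. All long gaps were shortened in the same proportion, so $f_X=f_{X'}$ at every mark. Lemma 2, applied to $X'$, shows that $f_X$ moves each mark by at most $\epsilon^3\lambda$.

The first coordinate of $\bar x_i$ is a mark, and it lies between the first coordinates of $x_i$ and $y_i$. Also, $\phi$ preserves second coordinates on $A$. Therefore

$$|\phi(y_i)-\bar x_i|\le\Lambda|y_i-\bar x_i|+\epsilon^3\lambda,\qquad |\phi(y_i)-x_i|\le\Lambda|y_i-x_i|+\epsilon^3\lambda. \tag{4}$$

Write $\ell=|y_i-x_i|$ and consider the two cases of Step 3.

*Case 1: $\ell\ge\epsilon^2\lambda$.* By (4), the final flight length is at most $(\Lambda+\epsilon)\ell$. Since $\sigma\le\epsilon\ell$, we have $\ell_i^\sigma(y_i)\ge(1-\epsilon)\ell$. The final delay is thus at most $(1+O(\epsilon))T_i^\sigma(y_i)$.

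*Case 2: $\ell<\epsilon^2\lambda$.* The final flight length is $\operatorname{dist}(x_i,A)$, so the delay is at most $T_i^\sigma(y_i)$. It remains to check coverage. We have $|y_i-\bar x_i|\le\ell$. The disk $B(y_i,\rho_i)$ meets $X\times[0,d]$, which is at distance at least $\epsilon\lambda$ from $\bar x_i$. Hence $\rho_i\ge(\epsilon-\epsilon^2)\lambda$, and (4) gives

$$|\phi(y_i)-\bar x_i|\le\Lambda\epsilon^2\lambda+\epsilon^3\lambda=O(\epsilon)\rho_i.$$

A disk of radius $(1+O(\epsilon))\rho_i$ about $\bar x_i$ therefore contains $B(\phi(y_i),\Lambda\rho_i)$.

The output is a $(1+O(\epsilon))$-cover of cost at most $(1+O(\epsilon))\mathrm{OPT}$. Dividing $\epsilon$ by a suitable constant completes the proof. ∎

## VII. Conclusion

With a bounded number of stations and an arbitrarily small power margin, a heterogeneous fleet can be deployed over any rectangle with full coverage and near-optimal delay in polynomial time. Unless P = NP, neither condition can simply be removed. The underlying geometric fact is that the coverage gradient obeys the sharp isoperimetric inequality, whatever the radii of the disks.

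The function $F$ is a tower of exponentials of fixed height, so Theorem 4 classifies the problem rather than giving a practical planner. It remains open whether $F$ can be made moderate, and whether the margin alone suffices to attain the optimal delay without the factor $1+\epsilon$.

## Appendix A: Proof of Theorem 1

All altitudes are zero in both constructions.

**(a)** We reduce from Partition. Let $a_1,\dots,a_m$ be positive integers with even sum $2S$. Put $\delta=1/(8(m+1))$ and $C=m(2S+1)$. Up to translation, the target is $[-2S-1,2S+1]\times[-\delta,\delta]$, and all UAVs start at the origin. UAV $i\ge1$ has radius $a_i+\delta$ and speed 1. UAV 0 has radius $1+\delta$ and speed $1/(4\alpha C)$.

If an equal partition exists, keep UAV 0 at the origin and line up the two groups on its two sides. UAV $i$ covers a piece of length $2a_i$, and the cost is at most $C$.

Conversely, take a 1-cover of cost at most $\alpha C$ and project it onto the horizontal axis. The diameters of all UAVs sum to the length of the target plus $1/4$. Hence UAV 0 is used, and no other interval contains its interval.

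UAV 0 moves at most $1/4$. The two parts of the projected target outside its interval therefore have length at least $2S-\delta-1/4$ each, and they are covered by disjoint groups. Each group satisfies $2\sum a_i\ge2S-1/2$. By integrality, both groups have sum $S$.

**(b)** The following problem is NP-complete [20]; see also [18]. Given a rooted tree, is there a set of non-root vertices, at most one at each depth, that meets every root-to-leaf path?

Let the tree have $m\ge2$ vertices. We may assume that $\gamma$ is an integer. Put $M=4\gamma m$ and $C=2m$.

Give the root the interval $[0,1]$. If a vertex of depth $j-1$ has an interval starting at $p$, give its $l$-th child, $l\ge1$, the interval of length $M^{-j}$ starting at $p+4\gamma lM^{-j}$. Each interval lies inside its parent's. Distinct intervals of depth $j$ are more than $2\gamma M^{-j}$ apart.

Let $Z$ be the union of the middle halves of the leaf intervals. Repeatedly bisect the components of $[0,1]$ outside the leaf intervals until each piece $I$ satisfies $4\gamma|I|\le\operatorname{dist}(I,Z)$. These distances are at least $M^{-m}/4$, so polynomially many rounds suffice. In each round, a piece is bisected only if it is within $4\gamma|I|$ of an end of its component. There are $O(\gamma)$ such pieces per component, so the total number of pieces is polynomial.

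Let $A=[0,1]\times[0,d]$, where $d$ is the minimum of $M^{-m}$ and all piece lengths. The fleet has two kinds of UAVs.

- For each piece $I$, a slow UAV of radius $|I|$ and speed $|I|/(\alpha C)$ starts at the center of $I\times[0,d]$.
- For $j=1,\dots,m$, fast UAV $j$ has radius $M^{-j}$ and speed 1, and starts at the origin.

If the required vertex set exists, keep the slow UAVs in place. Send fast UAV $j$ to the center of the part of $A$ above the interval of the chosen vertex of depth $j$, if there is one. This is a 1-cover of cost at most $C$.

Conversely, project a $\gamma$-cover of cost at most $\alpha C$ onto the horizontal axis. A slow UAV moves at most $|I|$, so its interval stays within $(\gamma+1)|I|$ of $I$ and misses $Z$.

Consider a leaf of depth $j$. The fast UAVs of index greater than $j$ cover total length at most $2\gamma M^{-j}/(M-1)<M^{-j}/2$. So some fast UAV $j'\le j$ meets the leaf's interval, and hence the interval of its ancestor at depth $j'$ (possibly the leaf itself). Fast UAV $j'$ meets at most one interval of depth $j'$. The vertices met in this way form the required set. ∎

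## Appendix B: Proof of Theorem 2

The movement bound is immediate. The integrand of $g_i$ is $O(N/\omega^2)$-Lipschitz and supported in $Q$. A Riemann sum with polynomially many terms therefore gives a suitable rational $e_i$. The number of rounds is also polynomial in $N$ and $D/\delta$. It remains to prove coverage.

*The gradient is large.* A point with $0<u<1$ lies in $Q$ and in one of $N$ rings or strips of width $\omega$. A circle or line meets $Q$ in length at most the perimeter of $Q$, which is at most $4D$. Hence

$$U-\int u^2\le4ND\omega=a^2.$$

Put $\varrho=\sqrt{U/\pi}$ and $G=g_0+\sum_i|g_i|$. Lemma 1 gives

$$G\ge2\sqrt\pi\,(\sqrt U-a)=2\pi\varrho-2\sqrt\pi\,a.$$

*Progress in one round.* Along the motion of a round, each factor has first derivative $O(1/\omega)$ and second derivative $O(1/\omega^2)$. For a disk factor, this uses that it varies only where $|x-y_i|\ge\omega$. All factors lie in $[0,1]$, and $|Q|\le D^2$. The second derivative of $U$ is thus at most $C_0N^2D^2/\omega^2$ for an absolute constant $C_0$.

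Taylor's formula and $\tau\le\tau_0$ give

$$U_{\rm new}\le U-\tau(G-a)+\tau a.$$

Since $2\sqrt\pi+2\le2\pi$, it follows that

$$\varrho_{\rm new}^2\le\varrho^2-2\tau(\varrho-a). \tag{5}$$

*The final value satisfies $\varrho\le b$.* The right side of (5) is convex in $\varrho$. It is at most $b^2$ at $\varrho=0$ and at $\varrho=b$, because $a\le b$ and $\tau\le b/2$. So once $\varrho\le b$, this remains true.

While $\varrho>b$, inequality (5) gives

$$\varrho_{\rm new}\le\varrho-\tau(1-a/\varrho)\le\varrho-\tau(1-b/D).$$

Initially $u$ vanishes on the disks and outside $Q$, so $\varrho\le t$. If the final value exceeded $b$, the last inequality would apply in every round. The final value would then be at most $t-t(1-b/D)\le b$, a contradiction.

*No hole remains.* At the end $s=t$. Suppose $x\in Q$ is at distance at least $t+\delta$ from the boundary and lies outside every $B(y_i,r_i+\delta)$. Then $u=1$ on $B(x,\delta-2\omega)$. Since $\delta-2\omega>b$, this gives $U>\pi b^2$, contradicting $\varrho\le b$. ∎

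## Appendix C: Proof of Lemma 3

Take an optimal 1-cover, and partition $A$ into measurable sets $E_i\subseteq B(y_i,r_i)$. Choose the offset uniformly at random. Independently choose $\xi$ uniformly in $[0,\eta\beta]\times[0,\eta d]$, and put $B_i=B(y_i+\xi,r_i)$. We discard UAVs in three steps.

*Tiny radii.* Discard the UAVs with $r_i<\eta\beta/n$. Their sets $E_i$ have total area at most $2\eta|A|$.

*Radii close to a tile width.* Discard UAV $i$ if $\eta^2W_j<r_i\le W_j/\eta$ for some $j\ge1$. At most $3e$ generations have a width satisfying these inequalities. Each is a level for at most one of the $K$ offsets. The probability of this event is thus at most $3e/K=\eta$.

The *level* of a remaining UAV is the least $j\ge0$ with $r_i>W_{j+1}/\eta$. It is less than $L$. If $j\ge1$, then $r_i\le\eta^2W_j$.

*Disks that cross grid lines.* Discard a UAV of level $j$ if $B_i$ meets a line separating two columns or two rows of level $j$. This cannot happen for $j=0$.

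For parallel lines of spacing $H$ and a uniform shift of range $H'$, the probability of meeting a line is at most $2r_i/H+2r_i/H'$. For the vertical lines, this is at most $4\eta^2$, since $\eta\beta\ge W_j$. If horizontal separating lines exist, their spacing exceeds $W_j/2$ and $d>W_j$. Their probability is then at most $4\eta^2+2\eta$. The two together give at most $3\eta$.

The area of $A\setminus(A+\xi)$ is at most $2\eta|A|$. The expected area of $A$ missed by the remaining disks is therefore at most $(2+1+3+2)\eta|A|=8\eta|A|$. Fix an offset and a shift that achieve this bound, and ignore any disks that miss $A$.

*Constructing the plan.* Consider a remaining UAV of level $j$. The set $B_i\cap A$ meets exactly one level-$j$ tile. Let $y_i'$ be the point of $A$ nearest to $y_i+\xi$. It lies in that tile, and

$$B_i\cap A\subseteq B(y_i',r_i),\qquad |y_i'-y_i|\le2\eta\beta.$$

Create a slot at the center of a child containing $y_i'$. Its radius is $r_i+3W_{j+1}$, rounded up to a multiple of $W_{j+1}$. This radius is at most $(1+4\eta)r_i\le3W_j$, so the slot is valid and UAV $i$ may fill it. Children have diameter at most $\sqrt2\,W_{j+1}$, so the slot contains every child that meets $B_i$.

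Proceeding from the top down, give each open tile the set of slots created in it. If several UAVs create the same slot, use one of them.

*The residue.* Suppose an open level-$L$ tile met a remaining disk $B_i$ of level $j$. Its ancestor at level $j$ would be open and would carry the slot of UAV $i$. That slot would contain its ancestor at level $j+1$, which would then not be open. This is a contradiction, so the residue is at most $8\eta|A|$.

*The price.* If the slot of UAV $i$ is centered in zone $z$, then $y_i'\in z$, and so $|\hat z-y_i|\le3\eta\beta$. By (2),

$$c_{iz}\le T_i^{3\eta\beta}(\hat z)\le T_i(y_i).$$

The price is therefore at most OPT for either objective. ∎
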